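# A short proof of the analyticity of weighted paths associated with the SDP map $X^{1/2}SX^{1/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a semidefinite program with a strictly complementary optimal solution, and its weighted infeasible central path defined by $X^{1/2}SX^{1/2}=\nu W$, where $\|W-\lambda I\|<\lambda/\sqrt2$ for some $\lambda>0$. Lu and Monteiro proved that this path extends analytically beyond $0$ as a function of $\sqrt\nu$. We give a short proof of their theorem. The path has an expansion in some fractional power of $\nu$. The terms of the primal and dual expansions that are not integer powers of $\sqrt\nu$ lie in orthogonal subspaces, and one matrix inequality then shows that no such terms occur. Under the same assumptions we recover the characterizations of the limit point and first-order derivative, and the two rates of convergence $\Theta(\nu)$ and $\Theta(\sqrt\nu)$. Still under strict complementarity, we also derive the error bound of Lu and Monteiro by linear algebra alone.

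**Key words:** Weighted central path, analyticity, Puiseux series, error bound, semidefinite programming.

**AMS subject classification:** 90C22, 90C51, 14P10

## 1 Introduction

Let $C$ belong to the space $\mathcal S^n$ of real symmetric matrices of order $n$, let $b\in\Re^m$, and let $\mathcal A:\mathcal S^n\to\Re^m$ be linear. These data define the semidefinite programming (SDP) problems

$$(P)\quad \min\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\},\qquad (D)\quad\max\{b^Ty:\ \mathcal A^*y+S=C,\ S\succeq0\}.$$

For a weight $W\succ0$ and residuals $\Delta C\in\mathcal S^n$, $\Delta b\in\Re^m$, the *weighted central path* consists of the solutions $p(\nu)=(X(\nu),S(\nu),y(\nu))$, $\nu\in(0,1]$, of

$$\mathcal AX=b+\nu\Delta b,\qquad \mathcal A^*y+S=C+\nu\Delta C,\qquad X^{1/2}SX^{1/2}=\nu W,\qquad X,S\succ0.\tag{1}$$

Monteiro and Zanjácomo [12] gave conditions under which this path is well defined. Under strict complementarity and the other assumptions listed in Section 2, Lu and Monteiro [7, Theorem 3.2] showed that $t\mapsto p(t^2)$ is analytic at $t=0$. Our purpose is to give a simpler proof of this theorem, with the same hypotheses and conclusion.

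Analyticity at the boundary was established by Stoer and Wechs [14] for linear complementarity problems. For SDP with strict complementarity, it was established by Halická [4] for the central path, by Preiß and Stoer [13] for the paths associated with $XS+SX$, and by Chua [2] for paths based on Cholesky factors. See also Halická and Trnovská [6] and Trnovská [15]. The proofs in [4, 7] follow the method of Stoer and Wechs, which applies the implicit function theorem at the boundary to a rescaled system. The obstacle is that the rescaled linear constraints lose rank there. In [7] this is overcome by bringing $\mathcal A$ to block echelon form and rebuilding the primal and dual constraints. One then analyzes the Jacobian of a system in four unknowns, one of which ranges over a space of block triangular matrices.

A second line of work uses real algebraic geometry and does not need strict complementarity. It includes the convergence proofs of Graña Drummond and Peterzil [3] and of Halická, de Klerk and Roos [5], the latter based on the curve selection lemma [9]. Basu and Mohammad-Nezhad [1] bound an integer $q$ for which the central path is analytic in $\nu^{1/q}$. Mohammad-Nezhad, Sampourmahani and Terlaky [10] obtain a common $q$ for a family of paths associated with $XS+SX$. Lu and Monteiro record a statement of this kind for (1) in [7, Proposition 2.4], but set it aside, in part because it does not determine the exponent.

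We show that the exponent can be determined by examining a single coefficient. Expand the path in fractional powers of $t=\sqrt\nu$. The right-hand sides of the linear equations in (1) are polynomials in $t$. Hence the terms with noninteger exponent lie in $\ker\mathcal A$ for $X$, and in its orthogonal complement for $S$. On the other hand, after the usual scaling, the centrality equation forces the first such primal and dual terms to have a negative inner product. So there are no such terms.

The loss of rank plays no role in this argument, because no system is solved at $t=0$. The echelon form, the rebuilt constraints and the boundary Jacobian are therefore unnecessary. We retain from [7] the scaling, the standard bound on the scaled path, and an inequality that goes back to Monteiro and Tsuchiya [11]. The bound and the inequality are proved below. Beyond calculus and linear algebra, the only result we quote is the curve selection lemma.

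The paper is organized as follows. Section 2 contains the assumptions and preliminary facts, and Section 3 proves the main theorem. The later sections are not needed for that proof. Section 4 recovers the results of [7] on the limit point, the derivative and the rate of convergence. Section 5 proves the error bound of [7] without using analyticity. Section 6 shows by an example that the square root can be necessary even for a block diagonal weight.

### 1.1 Notation

We write $X\bullet Y=\operatorname{tr}(X^TY)$. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|$ is the Euclidean or spectral norm. The cone of positive definite matrices is $\mathcal S^n_{++}$. The derivative of a map $h$ at $V$ in the direction $H$ is $h'(V)[H]$. A function on $(0,1]$ is *analytic at $0$* if it equals a convergent power series in $t$ for all small $t>0$. For nonnegative quantities, $u=\Theta(v)$ means that $u=\mathcal O(v)$ and $v=\mathcal O(u)$.

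## 2 Preliminaries

In this section we state our assumptions and prove three known facts in the form in which we use them. Let

$$\mathcal G(X,S,y)=(\mathcal A^*y+S-C,\ \mathcal AX-b),\qquad \mathcal G_{++}=\mathcal G(\mathcal S^n_{++}\times\mathcal S^n_{++}\times\Re^m),$$

$$\mathcal W=\{W\in\mathcal S^n_{++}:\ \|W-\lambda I\|<\lambda/\sqrt2\ \text{ for some }\lambda>0\}.$$

The set $\mathcal W$ is an open convex cone. The assumptions are those of [7].

**A.1** $\mathcal A$ is onto.

**A.2** There is a primal-dual feasible triple $(X^*,S^*,y^*)$ with $X^*S^*=0$ and $X^*+S^*\succ0$.

**A.3** $W\in\mathcal W$ and $(\Delta C,\Delta b)\in\mathcal G_{++}$.

All three are in force throughout, except that $W\in\mathcal W$ is not required in Lemma 2.3 or in Section 5. After an orthogonal change of basis, we may partition all matrices so that

$$Z=\begin{pmatrix}Z_B&Z_{BN}\\Z_{NB}&Z_N\end{pmatrix},\qquad X^*=\begin{pmatrix}X_B^*&0\\0&0\end{pmatrix},\qquad S^*=\begin{pmatrix}0&0\\0&S_N^*\end{pmatrix},\qquad X_B^*,S_N^*\succ0.$$

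Write $(\Delta C,\Delta b)=\mathcal G(X^0,S^0,y^0)$ with $X^0,S^0\succ0$, and put

$$L=\ker\mathcal A,\qquad \bar X=(1-\nu)X^*+\nu X^0,\qquad \bar S=(1-\nu)S^*+\nu S^0.$$

The linear equations in (1) then say that

$$X-\bar X\in L,\qquad S-\bar S\in L^\perp,\tag{2}$$

and that $y=(\mathcal A\mathcal A^*)^{-1}\mathcal A(C+\nu\Delta C-S)$. In particular, $y$ is an affine function of $(S,\nu)$. By orthogonality, (2) implies

$$X\bullet\bar S+\bar X\bullet S=X\bullet S+\bar X\bullet\bar S.\tag{3}$$

For an invertible $V\in\Re^{n\times n}$, not necessarily symmetric, define

$$f(V)=V^TV,\qquad g(V)=V^{-1}WV^{-T}.$$

The next computation is the one underlying [11, Lemma 2.3] and [7, Lemmas 3.8 and 3.9]. We state it under a hypothesis that survives scaling and passage to the limit.

**Lemma 2.1** *Let $V$ be invertible, and let $H\ne0$ satisfy $\operatorname{tr}\big((HV^{-1})^2\big)\ge0$. Then*
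$$f'(V)[H]\bullet g'(V)[H]<0.$$

**Proof.** Put $E=HV^{-1}$ and $K=E+E^T$. Then $\|K\|_F^2=2\|E\|_F^2+2\operatorname{tr}(E^2)\ge2\|E\|_F^2>0$, and

$$f'(V)[H]=V^TKV,\qquad g'(V)[H]=-V^{-1}(EW+WE^T)V^{-T}.$$

Writing $W=\lambda I+R$ with $\|R\|<\lambda/\sqrt2$, we obtain

$$-f'(V)[H]\bullet g'(V)[H]=\lambda\|K\|_F^2+2K\bullet(ER)\ge(\lambda-\sqrt2\,\|R\|)\,\|K\|_F^2>0.\qquad∎$$

The trace condition holds whenever $HV^{-1}$ has real eigenvalues, for instance when $H$ is symmetric and $V\succ0$.

That the path is well defined and analytic for $\nu>0$ is known from [11, 12]. We include the usual continuation argument for completeness.

**Proposition 2.2** *System (1) has exactly one solution $p(\nu)$ for each $\nu\in(0,1]$, and $p$ is analytic on $(0,1]$.*

**Proof.** For arbitrary data $(\bar X,\bar S,W)$ in the open convex set $\mathcal D=\mathcal S^n_{++}\times\mathcal S^n_{++}\times\mathcal W$, consider the square system

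$$f(U)-\bar X\in L,\qquad g(U)-\bar S\in L^\perp,\qquad U\in\mathcal S^n_{++}.\tag{4}$$

System (1) is the case $U=X^{1/2}$, with $\nu W$ in place of $W$.

Suppose that $U_0\neq U_1$ are two solutions. Define $U_\theta\succ0$ by $f(U_\theta)=(1-\theta)f(U_0)+\theta f(U_1)$. By Lemma 2.1,

$$\big(f(U_1)-f(U_0)\big)\bullet\big(g(U_1)-g(U_0)\big)=\int_0^1f'(U_\theta)[\dot U_\theta]\bullet g'(U_\theta)[\dot U_\theta]\,d\theta<0,\tag{5}$$

whereas (4) makes the left side zero. This proves uniqueness.

If $H\in\mathcal S^n$ is in the kernel of the Jacobian of (4), then $f'(U)[H]\in L$ and $g'(U)[H]\in L^\perp$, so $H=0$ by Lemma 2.1. By the implicit function theorem, the data for which (4) is solvable form an open set, on which the solution is analytic. This set contains $(I,I,I)$. It is also closed in $\mathcal D$. Indeed, along a sequence of data converging in $\mathcal D$, identity (3) with $X\bullet S=\operatorname{tr}W$ bounds $X=f(U)$ and $S=g(U)$. Any accumulation point satisfies $USU=W$, so it has $U\succ0$ and solves (4). Hence the set is all of $\mathcal D$. ∎

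Given a solution of (1), let $t=\sqrt\nu$ and $D=\operatorname{diag}(I_B,\,tI_N)$. As in [7], define

$$V=X^{1/2}D^{-1},\qquad \tilde X=D^{-1}XD^{-1}=f(V),\qquad \tilde S=t^{-2}DSD=g(V).\tag{6}$$

**Lemma 2.3** *If $\kappa^{-1}I\preceq X^0,S^0,W\preceq\kappa I$, then for every solution of (1) with $\nu\in(0,1]$, the norms of $V$ and $V^{-1}$ are bounded by a constant depending only on $\kappa$, $X^*$ and $S^*$.*

**Proof.** Let $c\in(0,\kappa^{-1}]$ be a lower bound for the eigenvalues of $X_B^*$ and $S_N^*$. Then $\bar X\succeq cD^2$ and $\bar S\succeq c\nu D^{-2}$. By (3) and $X^*\bullet S^*=0$,

$$c\nu\,(\operatorname{tr}\tilde X+\operatorname{tr}\tilde S)\le\nu\operatorname{tr}W+\bar X\bullet\bar S=\mathcal O(\nu).$$

So $\tilde X$ and $\tilde S$ are bounded. Finally, $\|V\|_F^2=\operatorname{tr}\tilde X$ and $V^{-1}=\tilde SV^TW^{-1}$. ∎

## 3 Analyticity of the weighted central path

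In this section we prove the main theorem. Let $V(t)$, $\tilde X(t)$, $\tilde S(t)$ be the matrices (6) associated with $p(t^2)$.

**Theorem 3.1 (Lu and Monteiro)** *Under A.1–A.3, the path $t\mapsto p(t^2)$ is analytic on $(0,1]$ and at $t=0$, and so are $V$, $\tilde X$ and $\tilde S$. In particular, $p(\nu)$ converges to a primal-dual optimal solution $p(0)$ as $\nu\downarrow0$.*

We start from the following classical result [9, Lemma 3.1], which we apply in the same way as [5].

**Proposition 3.2 (curve selection lemma)** *Let $\Gamma\subset\Re^k$ be defined by finitely many polynomial equations and strict polynomial inequalities, and let $z$ be in the closure of $\Gamma$. Then there is a real analytic curve $\phi:[0,\epsilon)\to\Re^k$ with $\phi(0)=z$ and $\phi(s)\in\Gamma$ for $s>0$.*

**Lemma 3.3** *For some integer $q\ge1$ and all small $t>0$, $V(t)$ is a convergent power series in $t^{1/q}$. Its constant term $V_0$ is invertible.*

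**Proof.** By Proposition 2.2, the graph of $V$ over $(0,1)$ is the set of pairs $(t,V)$ such that $0<t<1$, the matrix $U=VD$ is symmetric with positive leading principal minors, and $(X,S)=(U^2,\,t^2U^{-1}WU^{-1})$ satisfies (2). After clearing denominators, these conditions have the form required in Proposition 3.2.

By Lemma 2.3, the closure of the graph contains a point $(0,V_0)$ with $V_0$ invertible. Let $s\mapsto(\tau(s),V(\tau(s)))$ be an analytic curve issuing from this point. Write $\tau(s)=s^qu(s)$ with $u$ analytic and $u(0)>0$. Then $\tau(s)^{1/q}=s\,u(s)^{1/q}$ has an analytic inverse near $0$. So $s$, and with it $V(t)$, is an analytic function of $t^{1/q}$. ∎

**Proof of Theorem 3.1.** In view of Proposition 2.2, only $t=0$ needs attention. For a convergent power series $Z$ in $t^{1/q}$, let $\{Z\}$ be the sum of the terms in which the exponent of $t$ is not an integer. It suffices to show that $\{V\}=0$. For then $V$ is analytic at $0$, hence so are $f(V)$ and $g(V)$, and so are

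$$X(t^2)=D\,f(V)\,D,\qquad S(t^2)=(tD^{-1})\,g(V)\,(tD^{-1})\tag{7}$$

and $y(t^2)$, since $D$ and $tD^{-1}$ are polynomials in $t$. The limit is feasible, and it is optimal because $X\bullet S=\nu\operatorname{tr}W\to0$.

The operation $\{\cdot\}$ is linear, annihilates ordinary power series, and commutes with left and right multiplication by matrix polynomials in $t$. Moreover, if $Z$ takes its values in a fixed subspace, then all its coefficients lie in that subspace, and so do the values of $\{Z\}$.

Since $\bar X$ and $\bar S$ are polynomials in $t$, (2) gives $\{X(t^2)\}\in L$ and $\{S(t^2)\}\in L^\perp$. By (7),

$$\{f(V)\}\bullet\{g(V)\}=t^{-2}\,\{X(t^2)\}\bullet\{S(t^2)\}=0.\tag{8}$$

Since $U=VD$ is symmetric and positive definite, $\{U\}=\{V\}D$ is symmetric, and

$$\operatorname{tr}\big((\{V\}V^{-1})^2\big)=\operatorname{tr}\big((\{U\}U^{-1})^2\big)\ge0.\tag{9}$$

Suppose that $\{V\}\ne0$, and let $t^\alpha H$, with $H\neq0$ and $\alpha\notin\mathbb Z$, be its lowest term. For $h=f$ and for $h=g$,

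$$h(V)-h(V-\{V\})=\int_0^1h'(V-\theta\{V\})[\{V\}]\,d\theta=t^\alpha h'(V_0)[H]+o(t^\alpha).$$

Here $h(V-\{V\})$ is an ordinary power series in $t$, and the remainder is a power series in $t^{1/q}$ whose exponents exceed $\alpha$. Therefore

$$\{h(V)\}=t^\alpha h'(V_0)[H]+o(t^\alpha).$$

Divide (8) and (9) by $t^{2\alpha}$ and let $t\downarrow0$. The result is

$$f'(V_0)[H]\bullet g'(V_0)[H]=0,\qquad \operatorname{tr}\big((HV_0^{-1})^2\big)\ge0,$$

which contradicts Lemma 2.1. ∎

## 4 Limiting behavior of the path and its derivative

In this section we obtain the characterizations in [7, Theorems 3.12 and 3.13] by comparing Taylor coefficients. The two rates of convergence then follow from a symmetry.

Write a symmetric matrix as $Z=[Z_B,Z_{BN},Z_N]$, and let $*$ stand for an unspecified block. We write $Z\equiv Z'$ when $Z-Z'\in L^\perp$. By Theorem 3.1 we can expand

$$V=V_0+tV_1+\cdots,\qquad \tilde X=P+t\dot P+\cdots,\qquad \tilde S=Q+t\dot Q+\cdots.$$

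Substitute $X(t^2)=[\tilde X_B,t\tilde X_{BN},t^2\tilde X_N]$ and $S(t^2)=[t^2\tilde S_B,t\tilde S_{BN},\tilde S_N]$ into the linear equations of (1). The coefficients of $1,t,t^2$ give

$$\begin{aligned}\mathcal A[P_B,0,0]&=b,&\mathcal A[*,P_{BN},0]&=0,&\mathcal A[*,*,P_N]&=\Delta b,\\ [Q_B,*,*]&\equiv\Delta C,&[0,Q_{BN},*]&\equiv0,&[0,0,Q_N]&\equiv C,\end{aligned}\tag{10}$$

and those of $t,t^2,t^3$ give

$$\begin{aligned}\mathcal A[\dot P_B,P_{BN},0]&=0,&\mathcal A[*,\dot P_{BN},P_N]&=\Delta b,&\mathcal A[*,*,\dot P_N]&=0,\\ [\dot Q_B,*,*]&\equiv0,&[Q_B,\dot Q_{BN},*]&\equiv\Delta C,&[0,Q_{BN},\dot Q_N]&\equiv0.\end{aligned}\tag{11}$$

Let $\mathcal U$ be the space of matrices with symmetric diagonal blocks and zero $NB$ block. Let $\mathcal U_{++}$ consist of its members with positive definite diagonal blocks.

**Theorem 4.1** *The coefficients $V_0$ and $V_1$ are characterized as follows.*

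*i) $V_0$ is the only matrix in $\mathcal U_{++}$ for which $(P,Q)=(f(V_0),g(V_0))$ satisfies (10).*

*ii) $V_1$ is the only matrix with symmetric diagonal blocks and $NB$ block $(V_0)_{BN}^T$ for which $(\dot P,\dot Q)=(f'(V_0)[V_1],\,g'(V_0)[V_1])$ satisfies (11).*

**Proof.** By (6), $V(t)$ has positive definite diagonal blocks and $V_{NB}=tV_{BN}^T$. Since $V_0$ is invertible, $V_0$ and $V_1$ have the stated form.

The difference $(Y,Z)$ of two solutions $(P,Q)$ of (10), or of two solutions $(\dot P,\dot Q)$ of (11), satisfies

$$[Y_B,0,0],\ [*,Y_{BN},0],\ [*,*,Y_N]\in L,\qquad [Z_B,*,*],\ [0,Z_{BN},*],\ [0,0,Z_N]\in L^\perp.$$

Pairing these matrices in order shows that each block of $Y$ is orthogonal to the same block of $Z$. Thus $Y\bullet Z=0$.

If $H\in\mathcal U$ and $V\in\mathcal U_{++}$, then $HV^{-1}$ is block triangular with real eigenvalues, so the trace condition of Lemma 2.1 holds. Taking for $H$ the difference of two candidates for $V_1$ proves ii). Next, $f:\mathcal U_{++}\to\mathcal S^n_{++}$ has the smooth inverse given by

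$$V_B=P_B^{1/2},\qquad V_{BN}=V_B^{-1}P_{BN},\qquad V_N=(P_N-V_{BN}^TV_{BN})^{1/2}.$$

Hence (5) holds for distinct $U_0,U_1\in\mathcal U_{++}$, with $U_\theta$ taken in $\mathcal U_{++}$. This proves i). ∎

The next result corresponds to [7, Theorem 4.1, Corollary 4.3 and Theorem 4.8].

**Theorem 4.2** *As $\nu\downarrow0$,*

$$2\sqrt\nu\,\dot X(\nu)\to[\dot P_B,P_{BN},0],\qquad 2\sqrt\nu\,\dot S(\nu)\to[0,Q_{BN},\dot Q_N].\tag{12}$$

*Both limits vanish if and only if $W_{BN}=0$. In that case $\dot p(\nu)$ converges and $\|p(\nu)-p(0)\|=\Theta(\nu)$. Otherwise $\|p(\nu)-p(0)\|=\Theta(\sqrt\nu)$.*

**Proof.** The limits in (12) are the coefficients of $t$ in $X(t^2)$ and $S(t^2)$. If they vanish, then $P$ and $Q$ are block diagonal. So is $V_0$, by the formula for the inverse of $f$, and hence so is $W=V_0QV_0^T$.

Conversely, let $W_{BN}=0$ and $J=\operatorname{diag}(I_B,-I_N)$. Then $f$ and $g$ commute with the map $Z\mapsto JZJ$, which changes the signs of the off-diagonal blocks. The conditions on these blocks in (10) are homogeneous, so Theorem 4.1 i) gives $JV_0J=V_0$. Thus $V_0$, $P$ and $Q$ are block diagonal. The conditions on the diagonal blocks of $\dot P$ and $\dot Q$ in (11) are now homogeneous, so Theorem 4.1 ii) gives $-JV_1J=V_1$. Hence $V_1$, $\dot P$ and $\dot Q$ have zero diagonal blocks, and both limits vanish.

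The remaining claims follow from the Taylor expansion of $p(t^2)$. Its coefficient of $t^2$ is nonzero, because it contains the positive definite blocks $P_N$ and $Q_B$, which are not both empty. ∎

## 5 Error bound analysis

In this section we prove the error bound [7, Theorem 5.1]. There it is obtained for $\gamma<1/\sqrt2$ from joint analyticity of the path in all its parameters. The proof below depends only on Lemma 2.3 and allows any $\gamma<1$. Its middle part is a quantitative form of the computation in [7, Lemma 4.2]. For related bounds, see Luo, Sturm and Zhang [8] and Chua [2].

**Theorem 5.1** *Assume A.1 and A.2, and let $\mathcal F^*$ be the primal-dual optimal set. Let $\gamma\in(0,1)$ and let $\mathcal K\subset\mathcal G_{++}$ be compact. There is a constant $M$ such that every solution of (1) with $\nu\in(0,1]$, $\|W-I\|\le\gamma$ and $(\Delta C,\Delta b)\in\mathcal K$ satisfies*

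$$\operatorname{dist}\big((X,S,y),\mathcal F^*\big)\le M\big(\nu+\sqrt\nu\,\|W_{BN}\|\big).$$

**Proof.** The affine map $\mathcal G$ is onto, hence open. The images of the sets $\{(X^0,S^0,y^0):\kappa^{-1}I\prec X^0,S^0\prec\kappa I\}$ therefore form an increasing open cover of $\mathcal G_{++}$, and one of them contains $\mathcal K$. By Lemma 2.3, the matrices $V,\tilde X,\tilde S$ and their inverses are uniformly bounded. All constants below are uniform as well. Put

$$e=t+\|W_{BN}\|,\qquad r=\|\tilde X_{BN}\|_F+\|\tilde S_{BN}\|_F.$$

We first show that $r=\mathcal O(e)$. Symmetry of $X^{1/2}$ and $X^{-1/2}$ gives $V_{NB}=tV_{BN}^T$ and $(V^{-1})_{NB}=t(V^{-1})_{BN}^T$. Each factor of $\tilde S\tilde X=V^{-1}WV$ on the right is thus bounded and has $NB$ block $\mathcal O(e)$. The same is then true of the product, and transposing gives

$$\tilde X_B\tilde S_{BN}+\tilde X_{BN}\tilde S_N=\mathcal O(e).\tag{13}$$

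For a fixed linear map $T$, we have $\operatorname{dist}(z,\ker T)=\mathcal O(\|Tz\|)$. Since $\mathcal A(X-X^*)$ and $X_N$ are $\mathcal O(t^2)$, it follows that $X-X^*=Y+\mathcal O(t^2)$ for some $Y\in L$ with $Y_N=0$. Likewise, $S-S^*=Z+\mathcal O(t^2)$ for some $Z\in L^\perp$ with $Z_B=0$. Now $2Y_{BN}\bullet Z_{BN}=Y\bullet Z=0$, while $Y_{BN}/t=\tilde X_{BN}+\mathcal O(t)$ and $Z_{BN}/t=\tilde S_{BN}+\mathcal O(t)$. Hence

$$\tilde X_{BN}\bullet\tilde S_{BN}=\mathcal O(tr+t^2).\tag{14}$$

Let $F_1=\tilde X_B^{1/2}\tilde S_{BN}\tilde S_N^{-1/2}$ and $F_2=\tilde X_B^{-1/2}\tilde X_{BN}\tilde S_N^{1/2}$. Then $F_1+F_2=\mathcal O(e)$ by (13), and $F_1\bullet F_2$ is the left side of (14). Therefore

$$r^2=\mathcal O\big(\|F_1\|_F^2+\|F_2\|_F^2\big)=\mathcal O(e^2+er),$$

and so $r=\mathcal O(e)$.

Put $\delta=te=\nu+\sqrt\nu\,\|W_{BN}\|$. We now know that $\mathcal A(X-X^*)$, $X_{BN}$ and $X_N$ are $\mathcal O(\delta)$. So $X$ is within $\mathcal O(\delta)$ of a matrix $X'=[X'_B,0,0]$ with $\mathcal AX'=b$. Since $X_B\succ0$ and $X_B^*\succ0$, there is a nonnegative $\theta=\mathcal O(\delta)$ with $X'+\theta X^*\succeq0$. The matrix $(X'+\theta X^*)/(1+\theta)$ is feasible and orthogonal to $S^*$, hence optimal. It is within $\mathcal O(\delta)$ of $X$, because $X$ is bounded.

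The same argument applies to $S$, with $B$ and $N$ interchanged and $L^\perp$ in place of $L$. The bound for $y$ follows from its formula after (2). ∎

## 6 Concluding remarks

We have not reproved the joint analyticity in $(t,W,\Delta C,\Delta b)$ stated in [7, Theorem 5.2], which serves there as a tool for the error bound. Nor have we considered the superlinear convergence criteria of [7, Section 6].

Lu and Monteiro ask in [7, Section 7] whether $p$ is analytic in $\nu$ itself when $W_{BN}=0$. It need not be. Let $n=2$, and minimize $X_{22}$ subject to $X_{11}=1$, $X_{12}=X_{22}$ and $X\succeq0$. The dual linear constraint is $2S_{12}+S_{22}=1$. Both problems are strictly feasible, so we may take $(\Delta C,\Delta b)=0$. Assumption A.2 holds with $X^*=\operatorname{diag}(1,0)$ and $S^*=\operatorname{diag}(0,1)$. Take $W=\operatorname{diag}(2,1)\in\mathcal W$. With $x=X_{22}$ and $d=\sqrt{x-x^2}$, we have

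$$X^{-1/2}=\frac1{d\sqrt{1+x+2d}}\begin{pmatrix}x+d&-x\\-x&1+d\end{pmatrix}.$$

Substituting $S=\nu X^{-1/2}WX^{-1/2}$ into the dual constraint gives

$$\frac{x-x^2}{\nu}=1-2x-\frac{x(x+2d)}{1+x+2d}=1-2x-2x^{3/2}+\mathcal O(x^2).$$

Since $x\to0$ along the path, $\nu=x+x^2+2x^{5/2}+\mathcal O(x^3)$, and hence

$$X_{22}(\nu)=\nu-\nu^2-2\nu^{5/2}+\mathcal O(\nu^3).$$

The square root in Theorem 3.1 is therefore needed for this block diagonal weight. The abstract of [6] announces an affirmative answer to the question, and the example is incompatible with that announcement as worded. We have not examined the full text of [6].
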